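# Sharp Limits on Robustness Measures in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gotoh, Kim and Lim interpret Distributionally Robust Optimization (DRO) as a tradeoff between expected cost and one robustness measure, worst-case sensitivity. We determine how accurate any description of this kind can be. Costs lie in $[0,1]$. A decision maker sees the expected cost and $k$ continuous robustness measures of her choice, and must solve the DRO problem at every radius up to $\bar\varepsilon\le1$. Her minimax regret has order $\bar\varepsilon k^{-(2\gamma-1)/(\gamma-1)}$ for the Cressie–Read divergence of index $\gamma>1$, hence $\bar\varepsilon k^{-3}$ for modified $\chi^2$. For Kullback–Leibler (KL) divergence it is $\bar\varepsilon\exp(-\pi\sqrt k+O(\log(k+1)))$. All these sets have the same worst-case sensitivity. For the type-1 Wasserstein metric and 1-Lipschitz costs, the regret is exactly $\bar\varepsilon/(1+\sqrt2k)^2$. This value is asymptotically exact for budgeted uncertainty with small radii and many scenarios, and half of it is for total variation. The lower bounds assume at least $Ck/\bar\varepsilon$ equally likely scenarios or, for Wasserstein, data points at least $2\bar\varepsilon$ apart.

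## 1. Introduction

A performance–robustness frontier records two numbers for each decision. Gotoh, Kim and Lim [11] argue that in DRO these should be the expected cost and the worst-case sensitivity (WCS) $\mathcal S$. The reason is that the worst-case expected cost over an uncertainty set of radius $\varepsilon$ satisfies

$$V(\varepsilon;f)=\mathbb Ef+g(\varepsilon)\mathcal S(f)+o(g(\varepsilon)),\tag{1.1}$$

where $g(\varepsilon)$ is $\sqrt\varepsilon$ or $\varepsilon$. They conclude that DRO solutions are nearly Pareto optimal for these two objectives. They recommend reading the radius from the frontier, and monitoring several sensitivities while doing so.

Expansion (1.1) holds for a fixed cost as $\varepsilon\downarrow0$. Calibration, however, compares many decisions over a range of radii. One might improve on (1.1) by replacing WCS with a better measure, or by adding others such as skewness or further CVaR deviations. How much can be gained?

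We answer this by finding the least regret that any $k$ continuous robustness measures can guarantee over all radii $\varepsilon\le\bar\varepsilon$. The measures may be nonlinear and may be combined in any way. Our bounds are uniform over costs, so they do not contradict (1.1). They say how far it can be strengthened.

### Summary of contributions

Costs lie in $[0,1]$ and $\bar\varepsilon\le1$. The lower bounds assume $n\ge Ck/\bar\varepsilon$ equally likely scenarios, or separated data in the Wasserstein case.

- **Exact constants.** For the Wasserstein metric with 1-Lipschitz costs, the minimax regret is $\bar\varepsilon/(1+\sqrt2k)^2$. We obtain asymptotically exact constants for total variation and budgeted uncertainty. The optimal measures are explicit and convex.
- **Sharp rates for smooth divergences.** Sets with the same WCS realize every rate $\bar\varepsilon k^{-r}$ with $r>2$. For KL the rate is $\bar\varepsilon e^{-\pi\sqrt k}$, up to a power of $k+1$.
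- **Frontiers that miss the DRO solution.** For any $k$ convex, translation-invariant measures, we construct a two-asset portfolio problem whose Pareto frontier is a single point. That point has regret at least of order $\bar\varepsilon k^{-2}$ for total variation, budgeted and Wasserstein sets, and $\bar\varepsilon k^{-3}$ for modified $\chi^2$.

### Overview of paper

Section 2 reviews related work and Section 3 defines minimax regret. Section 4 gives the rates, and Section 5 two examples. Proofs are in the appendices.

## 2. Literature Review

The closest work is [11]. It extends the mean–variance calibration of [10], and is itself extended to Bayesian models in [12]. Sensitivity expansions appear in [15] for KL and in [2] for the Wasserstein metric, with higher-order terms in [13, 15, 21]. Their coefficients are particular lists of robustness measures. Uniform statements also concern particular lists. For bounded costs and modified $\chi^2$, mean and variance determine $V$ to within $O(\varepsilon)$ [6, Theorem 1]. The expansion in [3] is uniform when the variance is bounded away from zero. To our knowledge, neither optimal lists nor the accuracy of the best list have been determined before. Information bounds for a different task, sketching the distribution in a robust search problem, are given in [16].

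Our tools come from approximation theory. The use of the Borsuk–Ulam theorem against continuous encodings, matched by splines with free knots, follows DeVore, Howard and Micchelli [5]. We also use it in the form of the topological Radon theorem [1]. Exact linear widths for related kernels are in [17]. The order $k^{-2}$ for approximating concave functions is classical [20], and higher-order analogues are in [14]. Our optimal measures for nonsmooth sets use Minty's parametrization of a monotone graph [18].

For KL, the nodes are of the type introduced by Newman [19] and Ganelius [8], who obtained the constant $\pi$ for Blaschke products. The metric entropy of Laplace transforms is studied in [9]. The work needed here is to obtain matching bounds for worst-case expectations, with the correct dependence on the radius and with only $O(k/\bar\varepsilon)$ scenarios.

## 3. The regret of a list of robustness measures

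### 3.1. Model

*Nominal model.* There are $n$ scenarios with probabilities $p_i>0$, and $\mathbb E$ and $\mathbb P$ refer to this distribution. A decision $x$ has a cost vector $f(x)\in[0,1]^n$.

*Uncertainty sets.* An alternative distribution has a likelihood ratio $Z\ge0$ with $\mathbb EZ=1$. We use the following sets from [11].

- Smooth $\phi$-divergence: $\mathbb E\phi(Z)\le\varepsilon$. We take the Cressie–Read functions
$$\phi(z)=\frac{z^\gamma-\gamma z+\gamma-1}{\gamma(\gamma-1)},\qquad\gamma>1,$$
and their limit $\phi(z)=z\log z-z+1$, which is KL. Modified $\chi^2$ is the case $\gamma=2$.
- Total variation: $\mathbb E|Z-1|\le\varepsilon$.
- Budgeted uncertainty: $Z\le1+\varepsilon$.
- Wasserstein: all distributions within type-1 distance $\varepsilon$ of $\sum_ip_i\delta_{Y_i}$, where $Y_i$ lie in $\mathbb R^d$ with any norm. Here a cost is a 1-Lipschitz function $\mathbb R^d\to[0,1]$, and costs carry the uniform norm.

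We write $V(\varepsilon;f)$ for the worst-case expected cost and $A(\varepsilon;f)=V(\varepsilon;f)-\mathbb Ef$ for the ambiguity cost. Fix $\bar\varepsilon\in(0,1]$.

### 3.2. Minimax regret

**Definition 3.1.** A *list of $k$ robustness measures* is a continuous map $S$ from costs to $\mathbb R^k$. The *profile* of $f$ is $\Pi(f)=(\mathbb Ef,S(f))$. Set

$$R(S)=\sup\big\{|V(\varepsilon;f)-V(\varepsilon;g)|:\ \Pi(f)=\Pi(g),\ 0\le\varepsilon\le\bar\varepsilon\big\},\qquad R_k=\inf_SR(S).$$

The list may depend on $\bar\varepsilon$, the nominal model and the family of sets. It may not depend on $\varepsilon$, since one frontier must serve all radii. Some regularity is needed because a discontinuous measure can encode all of $f$. Our lower bounds use continuity only along finite-dimensional families. They therefore cover every finite convex measure, including every WCS in Table 4.1.

**Proposition 3.2.** *Consider rules that minimize $U_\varepsilon(\Pi(f(x)))$ over $x$, where the functions $U_\varepsilon$ are arbitrary.*

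*(a) The least worst-case regret $V(\varepsilon;f(\hat x))-\inf_xV(\varepsilon;f(x))$ of such a rule, over all decision sets, all minimizers $\hat x$ and all $\varepsilon\le\bar\varepsilon$, is $R(S)$.*

*(b) The least uniform error of an approximation $V(\varepsilon;f)\approx U_\varepsilon(\Pi(f))$ is $R(S)/2$.*

The proof is in Appendix A. Expansion (1.1) is the case $k=1$, $S=\mathcal S$ and $U_\varepsilon(m,s)=m+g(\varepsilon)s$.

**Remark 3.3.** In [11], robustness measures are generalized measures of deviation: translation invariant, positively homogeneous, and positive on nonconstant costs. For cost vectors, this requirement costs at most two more measures. Given $S$, use $r=\max f-\min f$, $\mathbb Ef-\min f$, and $r\,[C+S_j((f-\min f)/r)]$ with $C>\sup|S_j|$. The last quantity is set to zero when $r=0$. Since $V$ commutes with shifts and positive scalings, the new list has regret at most $R(S)$.

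## 4. Minimax regret: Explicit rates

Table 4.1 collects the results. All upper bounds hold for every nominal distribution.

**Table 4.1.** Minimax regret with $k\ge1$ measures, under the hypotheses of Propositions 4.1–4.4. The symbol $\sim$ refers to the limit $\bar\varepsilon\to0$, $n\bar\varepsilon/k\to\infty$.

| Uncertainty set | WCS [11] | $R_k$ |
|---|---|---|
| Cressie–Read, $\gamma>1$ | $\sqrt{2\operatorname{Var}f}$ | $\Theta(\bar\varepsilon k^{-(2\gamma-1)/(\gamma-1)})$ |
| Modified $\chi^2$ | $\sqrt{2\operatorname{Var}f}$ | $\Theta(\bar\varepsilon k^{-3})$ |
| KL | $\sqrt{2\operatorname{Var}f}$ | $\bar\varepsilon\,e^{-\pi\sqrt k+O(\log(k+1))}$ |
| Total variation | $\frac12(\max f-\min f)$ | $\sim\frac12\bar\varepsilon/(1+\sqrt2k)^2$ |
| Budgeted | $\mathbb Ef-\min f$ | $\sim\bar\varepsilon/(1+\sqrt2k)^2$ |
| Wasserstein | $\max_i\sup_z\frac{f(z)-f(Y_i)}{\Vert z-Y_i\Vert}$ | $=\bar\varepsilon/(1+\sqrt2k)^2$ |

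For the remaining set in [11], the convex combination of mean and CVaR, (1.1) is exact and $R_1=0$.

### 4.1. Smooth $\phi$-divergences

**Proposition 4.1.** *For the Cressie–Read divergence of index $\gamma>1$, put $q=\gamma/(\gamma-1)$. There are $c,C>0$, depending only on $\gamma$, such that for all $k\ge1$,*

$$c\,\bar\varepsilon\,k^{-q-1}\le R_k\le C\,\bar\varepsilon\,k^{-q-1}.$$

*The lower bound assumes $n\ge Ck/\bar\varepsilon$ equally likely scenarios.*

**Proposition 4.2.** *For KL divergence there is an absolute constant $C$ such that for all $k\ge1$,*

$$(k+1)^{-C}\,\bar\varepsilon\,e^{-\pi\sqrt k}\le R_k\le(k+1)^{C}\,\bar\varepsilon\,e^{-\pi\sqrt k}.$$

*The lower bound assumes $n\ge Ck/\bar\varepsilon$ equally likely scenarios.*

The proofs are in Appendices B.1–B.5. The polynomial rates come from the kink where the worst-case likelihood ratio reaches zero. The KL ratio never does, and its dual objective is analytic.

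### 4.2. Nonsmooth $\phi$-divergences

Put $\ell=1+\sqrt2k$. Let $L=1/2$ for total variation, and $L=1$ for budgeted and Wasserstein sets. For $j=1,\dots,k$ define

$$S_j(f)=\max_{0\le t\le1}\Big\{\frac{A(t\bar\varepsilon;f)}{L\bar\varepsilon}-\frac{(t-a_j)^2}2\Big\},\qquad a_j=-1+\frac{2+\sqrt2(2j-1)}{\ell}.\tag{4.1}$$

These measures are continuous, convex and translation invariant.

**Proposition 4.3.** *Let $k\ge0$. Put $T=\bar\varepsilon/2$ for total variation and $T=\bar\varepsilon/(1+\bar\varepsilon)$ for budgeted uncertainty. Then*

$$\Big(1-\frac{\ell}{nT}\Big)\frac{T}{(1+T)\,\ell^2}\le R_k\le\frac{L\bar\varepsilon}{\ell^2}.$$

*The lower bound assumes equally likely scenarios. The list (4.1) achieves the upper bound in a stronger form: if $\Pi(g)\le\Pi(f)$ coordinatewise, then*

$$V(\varepsilon;g)\le V(\varepsilon;f)+L\bar\varepsilon/\ell^2\qquad\text{for all }\varepsilon\le\bar\varepsilon.\tag{4.2}$$

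### 4.3. Wasserstein metric

**Proposition 4.4.** *For the Wasserstein metric and $k\ge0$, the list (4.1) satisfies (4.2). If the data points are at mutual distance at least $2\bar\varepsilon$, then this list is optimal and*

$$R_k=\frac{\bar\varepsilon}{(1+\sqrt2k)^2}.$$

Propositions 4.3 and 4.4 are proved in Appendix B.6.

**Remark 4.5.** The threshold $n\approx k/\bar\varepsilon$ has the right order for total variation, budgeted and modified $\chi^2$ sets. With equally likely scenarios, $R_k=0$ once $k\ge2n\bar\varepsilon+2$. Record the $\lceil2n\bar\varepsilon\rceil$ smallest costs, or all costs if there are fewer. Record also the maximum for total variation and the variance for $\chi^2$. In the first two cases, the formulas in [11] and the same greedy argument express $V$ through these numbers and the mean. For $\chi^2$, (B.2) shows that (B.1) has a minimizer no larger than the largest recorded cost. In that range the record determines $\mathbb E(f-\eta)_+^2$.

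### 4.4. Extension to Pareto frontiers

The lower bounds so far use two decisions with equal profiles. When the measures are convex, the obstruction also occurs in a linear problem with no ties.

**Proposition 4.6.** *Let $k\ge1$, and let $S_1,\dots,S_k$ be finite, convex and translation invariant on $\mathbb R^n$ (on bounded Lipschitz functions, for Wasserstein). Assume $n\ge Ck/\bar\varepsilon$ equally likely scenarios or, for Wasserstein, data at mutual distance at least $2\bar\varepsilon$. Then there are costs $f_0,f_1$ such that, in the problem with cost $(1-x)f_0+xf_1$ and $x\in[0,1]$:*

*(a) the decision $x=0$ uniquely minimizes the expected cost and minimizes every $S_j$, so it is the only Pareto-optimal decision;*

*(b) for some $\varepsilon\le\bar\varepsilon$, $V(\varepsilon;f_0)-V(\varepsilon;f_1)\ge c\,\bar\varepsilon\,r_k$.*

*Here $r_k=k^{-2}$ for total variation, budgeted and Wasserstein sets, $r_k=k^{-3}$ for modified $\chi^2$, and $r_k=(k+1)^{-C}e^{-2\pi\sqrt k}$ for KL. The constants $c,C>0$ are absolute.*

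The proof is in Appendix B.7. By (4.2), the order $k^{-2}$ cannot be improved. We do not prove that the $\chi^2$ and KL rates in this proposition are optimal, because our upper bounds for those sets use nonconvex measures.

### 4.5. Summary

For each set in Table 4.1 and fixed $k$, the regret has order $\bar\varepsilon$ once there are enough scenarios. For the three nonsmooth sets, this is the order of the sensitivity term in (1.1). For smooth divergences, it is the order of the error already achieved by the variance. Further measures improve the coefficient of $\bar\varepsilon$, at the rates in the table, but never its exponent.

## 5. Examples

### 5.1. Equal sensitivities, opposite recommendations

Take $n\ge8$ equally likely scenarios and

$$f=\tfrac14(0,0,3,3,4,\dots,4),\qquad g=\tfrac14(0,1,1,4,4,\dots,4).$$

These costs have the same mean, variance, minimum and maximum, and the same $\alpha$-CVaR for all $\alpha\ge1/2$. They coincide on every frontier built from those quantities.

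With budgeted radius $j/(n-j)$, $V$ is the average after the $j$ smallest costs are dropped. Hence $V(\varepsilon;f)-V(\varepsilon;g)$ equals $1/(4(n-2))$ at $j=2$ and $-1/(4(n-3))$ at $j=3$. DRO prefers $g$ at one radius and $f$ at the other.

### 5.2. The best single measure

Consider Wasserstein DRO with separated data, and let $D(z)$ be the distance from $z$ to the data. For $0<\zeta<\bar\varepsilon$, the costs $\min(D,\zeta)$ and $\min(D,\bar\varepsilon)$ both have mean $0$ and WCS $1$. Their worst-case costs at radius $\bar\varepsilon$ differ by $\bar\varepsilon-\zeta$. So WCS has regret $\bar\varepsilon=R_0$, the same as using no robustness measure.

The measure

$$S(f)=\max_{0\le t\le1}\Big\{A(t\bar\varepsilon;f)/\bar\varepsilon-\tfrac12(t-\sqrt2+1)^2\Big\}$$

has regret $(3-2\sqrt2)\bar\varepsilon\approx0.17\,\bar\varepsilon$. By Proposition 4.4, no single continuous measure does better.

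## 6. Conclusion

A frontier compresses each cost distribution to a few numbers. We have determined the worst-case loss from the best such compression for the sets in Table 4.1. It depends on features of the uncertainty set that WCS does not see. With enough scenarios, regret $\delta\bar\varepsilon$ requires order $\delta^{-1/3}$ measures for modified $\chi^2$, but only $(\pi^{-2}+o(1))\log^2(1/\delta)$ for KL, as $\delta\to0$. The best rates achievable with convex measures for these two sets remain open.

## Appendix A. Proofs from Section 3

*Proof of Proposition 3.2.* Let $U^-_\varepsilon(y)$ and $U^+_\varepsilon(y)$ be the infimum and supremum of $V(\varepsilon;f)$ over costs with profile $y$. Then $\sup_{\varepsilon,y}(U^+_\varepsilon-U^-_\varepsilon)=R(S)$. Their midpoint is a best approximation, which gives (b).

If $\hat x$ minimizes $U^+_\varepsilon(\Pi(f(x)))$, then for every $x$,

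$$V(\varepsilon;f(\hat x))\le U_\varepsilon^+(\Pi(f(x)))\le V(\varepsilon;f(x))+R(S).$$

Conversely, two decisions with the same profile tie under every rule. In the problem with only these two decisions, the worse one is a minimizer. This gives (a). ∎

## Appendix B. Proofs from Section 4

The symbols $\lesssim$ and $\asymp$ hide constants that depend at most on $\gamma$. Since $V(0;f)=\mathbb Ef$, we may assume $\varepsilon>0$.

We use the Borsuk–Ulam theorem in this form. A continuous map from the unit sphere of a $(k+1)$-dimensional normed space to $\mathbb R^k$ takes the same value at some pair $\pm v$.

### B.1. Preliminaries for smooth $\phi$-divergences

*Duality.* For $\gamma>1$, put $c_\varepsilon=(1+\gamma(\gamma-1)\varepsilon)^{1/\gamma}$. Then $\mathbb E\phi(Z)\le\varepsilon$ is equivalent to $\|Z\|_\gamma\le c_\varepsilon$, with norms taken under $\mathbb P$. By [7, Lemma 1],

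$$V(\varepsilon;f)=\min_\eta\Phi_f(\eta),\qquad\Phi_f(\eta)=\eta+c_\varepsilon\|(f-\eta)_+\|_q.\tag{B.1}$$

The function $\Phi_f$ is convex, and for $\eta<\max f$,

$$\Phi_f'(\eta)=1-\frac{c_\varepsilon}{\|Z_\eta\|_\gamma},\qquad Z_\eta=\frac{(f-\eta)_+^{q-1}}{\mathbb E(f-\eta)_+^{q-1}}.\tag{B.2}$$

For KL, the dual problem [7, Proposition 1] reduces to

$$V(\varepsilon;f)=\inf_{\tau>0}\{\tau\varepsilon+\mathcal L_f(\tau)\},\qquad\mathcal L_f(\tau)=\tau\log\mathbb Ee^{f/\tau}.\tag{B.3}$$

The quantity $K_f(\tau)=-\mathcal L_f'(\tau)$ is the KL divergence of the ratio $e^{f/\tau}/\mathbb Ee^{f/\tau}$. With $\Lambda(\theta)=\log\mathbb Ee^{\theta f}$,

$$K_f(\tau)=\int_0^{1/\tau}\theta\Lambda''(\theta)\,d\theta.\tag{B.4}$$

So $K_f$ decreases to $0$, strictly unless $f$ is constant.

*One measure.* We first check that $R_1\lesssim\bar\varepsilon$, which is known for $\chi^2$ [6]. Near $0$, we have $\phi(1+\zeta)\le\frac12\zeta^2(1+C|\zeta|)$ and $\phi^*(\zeta)\le\zeta+\frac12\zeta^2(1+C|\zeta|)$. Let $\sigma^2=\operatorname{Var}f$ and define $\theta$ by $1/\theta=\sigma/\sqrt{2\varepsilon}+C'$, with $C'$ a large constant. Then $\theta\sigma=\sqrt{2\varepsilon}(1-C'\theta)$.

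The ratio $1+\theta(f-\mathbb Ef)$ is feasible, so $A\ge\theta\sigma^2\ge\sqrt{2\varepsilon}\,\sigma-2C'\varepsilon$. Fenchel's inequality gives

$$A\le\varepsilon/\theta+\tfrac12\theta\sigma^2(1+C\theta)\le\sqrt{2\varepsilon}\,\sigma+C'\varepsilon.$$

Thus the variance has regret $\lesssim\bar\varepsilon$. It suffices to prove the upper bounds for large $k$.

*Block vectors.* For the lower bounds, let $\mu_0=c\bar\varepsilon\le1/2$ with $c$ small, and suppose $n\ge m/\mu_0$. Choose $m$ disjoint blocks of scenarios, each of probability

$$w=\lfloor n\mu_0/m\rfloor/n\ge\mu_0/(2m).$$

A *block vector* is a cost that is constant on each block and equals $1$ elsewhere.

Let $\mathcal V=\{v\in\mathbb R^m:\sum_iv_i=0\}$. We identify $v\in\mathcal V$ with the vector equal to $v_i$ on block $i$ and zero elsewhere. It has mean zero.

### B.2. Proposition 4.1: lower bound

Put $P_\eta(f)=\mathbb E(f-\eta)_+^q$. Let $e,e'$ be nonconstant block vectors, and let $\eta\in[0,1/2]$ satisfy $P_\eta(e)\ge P_\eta(e')$.

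The ratio $Z_\eta$ for $e$ is at most $1/(1-\mu_0)$. Hence $\varepsilon:=\mathbb E\phi(Z_\eta)\lesssim\mu_0$, and $\varepsilon\le\bar\varepsilon$ if $c$ is small. By (B.2), $\eta$ minimizes $\Phi_e$ at this radius. Using the same $\eta$ for $e'$, and $P_\eta\le1$, gives

$$V(\varepsilon;e)-V(\varepsilon;e')\ge\big(P_\eta(e)-P_\eta(e')\big)/q.\tag{B.5}$$

Take $m=k+2$ and $h=1/(2m)$. Let $f$ be the block vector with values $s_i=(i-\frac12)h$. By Borsuk–Ulam, some $v\in\mathcal V$ with $\|v\|_\infty=h/4$ satisfies $\Pi(f+v)=\Pi(f-v)$. Choose $j$ with $|v_j|=h/4$.

Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. It can be written as

$$\chi(s)=\int_{-1}^\infty(s-\eta)_+^q\,\rho(\eta)\,d\eta,\qquad\|\rho\|_{L^1}<\infty.$$

To see this, take an integer $N>q+1$. Let $\Gamma(q+1)\rho$ be the Riemann–Liouville integral of order $N-q-1$ of $\chi^{(N)}$. The identity is the semigroup property of these integrals. Integration by parts gives $\rho(\eta)=O(\eta^{-q-2})$ at infinity.

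The function $s\mapsto\chi(4(s-s_j-v_j)/h)$ equals $1$ at $s_j+v_j$. It vanishes at every other value of $f+v$ and at every value of $f-v$. Its support lies in $[0,1/2]$. Taking expectations under $f+v$ and $f-v$ gives

$$w\le(4/h)^q\,\|\rho\|_{L^1}\sup_{\eta\ge0}|P_\eta(f+v)-P_\eta(f-v)|.$$

The difference vanishes for $\eta\ge1/2$. Now (B.5) yields $R(S)\gtrsim wh^q\gtrsim\bar\varepsilon k^{-q-1}$. ∎

### B.3. Proposition 4.1: upper bound

*The measures.* The $t$-quantile $\min\{s:\mathbb P(f\le s)\ge t\}$ is continuous in $f$. Let $m$ be a large integer and put

$$\beta=(2c_1)^{-q},\qquad a=2q+2,\qquad d=\lceil q\rceil+2,\qquad\mu=\min(1,C_0\bar\varepsilon).$$

Here $c_1$ is $c_\varepsilon$ at $\varepsilon=1$, and $C_0$ is chosen in Step 2.

Let $b$ be the $(1-\beta)$-quantile of $f$, and put $y=f-b$. The *knots* are the points $\pm(j/m)^a$ for $0\le j\le m$, together with the $(j\mu/m)$-quantiles of $y$ for $1\le j\le m$. Record $b$, these quantiles, and $\mathbb E(y-\kappa)_+^i$ for each knot $\kappa$ and $1\le i\le2d-1$. These are $O(m)$ continuous measures.

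Suppose $f$ and $g$ have the same record. They then have the same knots, which divide $[-1,1]$ into *cells*. Every continuous piecewise polynomial of degree at most $2d-1$ on these cells has the same expectation at $y=f-b$ and at $y=g-b$. We prove

$$V(\varepsilon;g)\le V(\varepsilon;f)+C\bar\varepsilon m^{-q-1}.$$

By symmetry, this gives the proposition.

*Step 1: concentration for $f$.* Let $\eta^*$ minimize $\Phi_f$, and let $\eta<\eta^*$. By (B.2), $Z=Z_\eta$ is feasible. Put $z=(b-\eta)_+^{q-1}/\mathbb E(f-\eta)_+^{q-1}$. Hölder's inequality gives

$$1=\mathbb EZ\le z+c_1\beta^{1/q}=z+\tfrac12.$$

So $z\ge1/2$, and in particular $\eta<b$. It follows that $\eta^*\le b$.

Both $\{Z\ge z\}$ and $\{Z\le z\}$ have probability at least $\beta$. Hence $z\le1/\beta$ and $\phi(z)\le\varepsilon/\beta$. Since $\phi(x)\asymp(x-1)^2(1+x)^{\gamma-2}$ on $[0,\infty)$,

$$\mathbb E\phi(Z/z)\lesssim\mathbb E\phi(Z)+(z-1)^2\,\mathbb E(1+Z)^\gamma\lesssim\varepsilon.$$

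Now fix $\eta=\eta^*-m^{-q-1}$ and $r=b-\eta\ge m^{-a/2}$. As $\Phi_f'\ge1-c_\varepsilon$,

$$\Phi_f(\eta)\le V(\varepsilon;f)+C\varepsilon m^{-q-1}.\tag{B.6}$$

Define $W(t)=t^2\omega(t)$, where $\omega(t)=(1+t)^{q-2}$ for $t\ge0$ and $\omega(t)=(1+|t|)^{-2}$ for $t<0$. Comparing at $0$ and $\pm\infty$ shows that $W(t)\asymp\phi((1+t)_+^{q-1})$. Since $Z/z=(1+y/r)_+^{q-1}$, we obtain

$$\mathbb EW(y/r)\lesssim\bar\varepsilon.\tag{B.7}$$

*Step 2: concentration for $g$.* The deterministic knots ensure that a cell $J$ containing a point $y$ satisfies $|J|\le a/m$ and $|J|\le a(|y|^{1/a}+1/m)^{a-1}/m$. Using $r\ge m^{-a/2}$,

$$|J|\lesssim\frac{(r+|y|)^{1-1/a}}m,\qquad\frac{|J|}{r+|y|}\lesssim\frac{m^{-1/2}}{\max(1,r)}.\tag{B.8}$$

For large $m$ the last ratio is at most $1/8$. So $\omega(y/r)$ varies by a bounded factor on each cell. Multiplying its piecewise linear interpolant by $(y/r)^2$ gives a continuous piecewise cubic comparable to $W(y/r)$. Therefore (B.7) also holds for $g$.

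In particular, $\mathbb P(y<-r/2)\le C_0\bar\varepsilon$ for both costs, with $C_0$ independent of $\mu$. This is our choice of $C_0$. By the choice of quantile knots, the interior of any cell lying below $-r/2$ has probability at most $\mu/m$, for both costs.

*Step 3: interpolation.* Let $F(y)=r^{1-q}(r+y)_+^q$. We build a continuous piecewise polynomial $H$ that equals $F$ at the knots. On a cell $[\kappa,\kappa']$ where $F$ is smooth, the Hermite interpolant of degree $2d-1$ has error at most

$$\sup|F^{(2d)}|\,|y-\kappa|^d\,|y-\kappa'|^d.$$

On cells that meet $[-r/2,1]$, use this interpolant. These cells lie above $-3r/4$, and the endpoint nearer to $0$ is within $|y|$ of $y$. By (B.8) and $d-1\ge q+1$,

$$|F-H|\lesssim r^{1-q}(r+|y|)^{q-2d}\,|J|^{2d-2}\,y^2\lesssim m^{-q-1}W(y/r).$$

By (B.7), these cells contribute $\lesssim\bar\varepsilon m^{-q-1}$ to $\mathbb E|F-H|$.

On cells contained in $(-\infty,-r]$, take $H=F=0$.

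The remaining cells lie below $-r/2$ and exist only if $r<2$. Their lengths are at most $\Delta=Cr^{1-1/a}/m$. Use linear interpolation if the cell is within $\Delta$ of $-r$, and Hermite interpolation otherwise. In both cases,

$$\sup_J|F-H|\lesssim r^{1-q}\Delta^{q-1}\int_J\big(1+|y+r|/\Delta\big)^{q-2d}\,dy.$$

These bounds sum to $\lesssim r^{1-q}\Delta^q\lesssim r^{1-q/a}m^{-q}\lesssim m^{-q}$. The error vanishes at the knots, and each interior has probability at most $\mu/m$. So these cells also contribute $\lesssim\bar\varepsilon m^{-q-1}$.

*Step 4: conclusion.* Since $H$ has the same expectation for both costs,

$$|\mathbb EF(f-b)-\mathbb EF(g-b)|\lesssim\bar\varepsilon m^{-q-1}.$$

For each cost, the norm in (B.1) equals $r(\mathbb EF/r)^{1/q}$, and $\mathbb EF/r\ge\beta$. The mean value theorem gives $|\Phi_f(\eta)-\Phi_g(\eta)|\lesssim\bar\varepsilon m^{-q-1}$. Combine this with (B.6) and $V(\varepsilon;g)\le\Phi_g(\eta)$. ∎

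### B.4. Proposition 4.2: lower bound

For $m\ge2$, define

$$\delta=e^{-\pi\sqrt m},\qquad a(s)=\delta e^{\pi\sqrt s},\qquad B(t)=\prod_{j=1}^m\frac{t-a(j)}{t+a(j)}.$$

Let $J_i=[a(i-\frac34),a(i-\frac14)]\subset(0,1)$ for $1\le i\le m$. The first lemma is a version of the Newman–Ganelius estimate.

**Lemma B.1.** *We have $t|B(t)|\ge m^{-C}\delta$ on $\bigcup_iJ_i$, and $t|B(t)|\le m^C\delta$ on $[0,1/m]$.*

*Proof.* Let $\psi(x)=-\log\tanh(|x|/2)$. It is even, decreases exponentially in $|x|$, and has integral $\pi^2/2$. For $s\in[0,m]$, put $\psi_s(y)=\psi(\pi\sqrt y-\pi\sqrt s)$. Then

$$-\log|B(a(s))|=\sum_{j=1}^m\psi_s(j),\qquad\int_0^m\psi_s=\frac2{\pi^2}\int_0^{\pi\sqrt m}x\,\psi(x-\pi\sqrt s)\,dx.$$

Extending the last integral to the whole line gives $\pi\sqrt s$. The part over $x<0$ is $O(1)$. The part over $x>\pi\sqrt m$ is nonnegative, and is $O(1)$ when $a(s)\le1/m$.

The function $\psi_s$ increases before $s$ and decreases after it. On $[0,m]$ it satisfies $\psi_s(y)\le\log(1+2\sqrt m/|y-s|)$. Hence the sum is at least the integral minus $O(\log m)$. If $s$ is at distance at least $1/4$ from the integers, the sum is also at most the integral plus $O(\log m)$.

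This proves both claims for $t\ge a(0)=\delta$. For $t\le\delta$, use $|B|\le1$. ∎

**Lemma B.2.** *Let $\nu$ be a finite signed measure on $\bigcup_iJ_i$ that has one sign on each $J_i$. With $\kappa=m^{-C}\delta$ for a suitable absolute $C$, there is $\theta>0$ such that*

$$\Big|\int e^{-\theta u}\,d\nu(u)\Big|\ge\kappa\int\frac{d|\nu|(u)}u.$$

*Proof.* The point $a(j)$ lies between $J_j$ and $J_{j+1}$. So there is a subproduct $\tilde B$ of $B$ such that $\tilde B$ or $-\tilde B$ has the sign of $\nu$ on every $J_i$. Also $|\tilde B|\ge|B|$. By partial fractions,

$$\tilde B(u)=1+\int_0^\infty e^{-\theta u}\rho(\theta)\,d\theta.$$

We claim $\|\rho\|_{L^1}\le\pi m$. Bounds of this type are known in systems theory [4].

The derivative $\tilde B'$ is a sum of at most $m$ terms. Each is a product of two functions: $\sqrt{2a(j)}/(u+a(j))$, and this same function times the other factors of $\tilde B$. Those factors have modulus one on the imaginary axis. By Plancherel's theorem, both functions are Laplace transforms of functions $g_j,h_j$ of unit $L^2$ norm. Hence $-\theta\rho=\sum_jg_j*h_j$, and Hilbert's inequality gives

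$$\|\rho\|_{L^1}\le\sum_j\iint\frac{|g_j(x)||h_j(y)|}{x+y}\,dx\,dy\le\pi m.$$

Therefore

$$\int|B|\,d|\nu|\le\Big|\int\tilde B\,d\nu\Big|\le(1+\pi m)\sup_{\theta>0}\Big|\int e^{-\theta u}\,d\nu\Big|.$$

Now apply Lemma B.1. ∎

Let $e,e'$ be nonconstant block vectors. Fix $\theta=1/\tau>0$ and put $M(e)=\mathbb Ee^{\theta(e-1)}\le1$. The tilted ratio for $e$ is at most $1/(1-\mu_0)$. So $\varepsilon:=K_e(\tau)\le2\mu_0\le\bar\varepsilon$, and $\tau$ is optimal for $e$ in (B.3) at this radius. If $M(e)\ge M(e')$, then

$$V(\varepsilon;e)-V(\varepsilon;e')\ge\tau\log\frac{M(e)}{M(e')}\ge\frac{M(e)-M(e')}\theta.\tag{B.9}$$

Take $m=k+2$. Write $J_i=[u_i-l_i,u_i+l_i]$, and let $f$ have block values $1-u_i$. By Borsuk–Ulam, some $v\in\mathcal V$ with $\max_i|v_i|/l_i=1$ satisfies $\Pi(f+v)=\Pi(f-v)$.

Let $\nu$ have density $\operatorname{sign}(v_i)$ on $[u_i-|v_i|,u_i+|v_i|]$. Then

$$\frac{M(f+v)-M(f-v)}\theta=w\int e^{-\theta u}\,d\nu(u).$$

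The measure $|\nu|$ equals Lebesgue measure on some $J_j$, and $\int_{J_j}du/u\ge\pi/(4\sqrt m)$. Lemma B.2 and (B.9) give

$$R(S)\ge\frac{\pi w\kappa}{4\sqrt m}\ge(k+1)^{-C}\,\bar\varepsilon\,e^{-\pi\sqrt k}.\qquad∎$$

### B.5. Proposition 4.2: upper bound

**Lemma B.3.** *Let $\phi(z)=z\log z-z+1$. If $z>0$, $|s|\le1$ and $0\le\operatorname{Re}s\le1$, then*

$$|1-s+sz-z^s|\le27\,|1-s|\,\phi(z).$$

*Proof.* Both $1-s+sz-z^s$ and $\phi$ vanish to second order at $z=1$. For $z\ge1/2$, the second derivative of the first has modulus at most $2|1-s|/z=2|1-s|\phi''(z)$. Integrate twice.

For $z<1/2$, write the expression as $(1-s)(1-z)+(z-z^s)$. If $\operatorname{Re}s\ge1/2$, then $|z-z^s|\le|1-s|\sqrt z\,|\log z|\le|1-s|$. Otherwise $|z-z^s|\le3/2\le3|1-s|$. The modulus is thus at most $4|1-s|$, while $\phi(z)\ge\phi(1/2)>4/27$. ∎

*The measures.* Put $\bar\tau=\min\{\tau\ge\delta:K_f(\tau)\le\bar\varepsilon\}$. By (B.4), this is continuous in $f$. Record

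- $\bar\tau$ and $\eta=\mathcal L_f(\bar\tau)$;
- $\mathcal L_f(\bar\tau+m\,a(j))$ for $1\le j\le m$;
- the central moments of orders $2,\dots,N$, where $N=\lceil5\sqrt m\rceil$.

There are $m+N+1$ measures. Given a large $k$, we can therefore choose $m\le k$ with $\sqrt m\ge\sqrt k-C$.

Restricting (B.3) to $\tau\ge\bar\tau$ raises its value by at most $\bar\varepsilon\delta$. Indeed, if $\bar\tau>\delta$, the objective decreases on $(0,\bar\tau)$. If $\bar\tau=\delta$, use the fact that $\mathcal L_f$ is nonincreasing.

So it suffices to show that costs $f,g$ with the same profile satisfy

$$|\mathcal L_f(\tau)-\mathcal L_g(\tau)|\le m^C\bar\varepsilon\delta\qquad\text{for }\tau=\bar\tau+t,\ t\ge0.$$

*The range $0<t\le1$.* The ratio $Z_f=e^{(f-\eta)/\bar\tau}$ has $\mathbb EZ_f=1$ and $\mathbb E\phi(Z_f)\le\bar\varepsilon$. The same holds for $Z_g$. With $s=\bar\tau/\tau$,

$$\mathcal L_f(\tau)=\eta+\tau\log\mathbb EZ_f^s.$$

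For complex $t$ with $\operatorname{Re}t>0$, the number $s$ satisfies the hypotheses of Lemma B.3, and $1-s=t/\tau$. Hence

$$G(t)=\frac\tau t\big(\mathbb EZ_f^s-\mathbb EZ_g^s\big)$$

is analytic on the right half-plane and bounded there by $54\bar\varepsilon$. It vanishes at the points $m\,a(j)$. Dividing out these zeros by the Schwarz lemma gives $|G(t)|\le54\bar\varepsilon\,|B(t/m)|$.

For real $t$, Jensen's inequality under the ratio $Z_f$ gives $\mathbb EZ_f^s\ge e^{(s-1)\bar\varepsilon}\ge e^{-1}$, and likewise for $g$. By Lemma B.1,

$$|\mathcal L_f(\tau)-\mathcal L_g(\tau)|\le e\,t\,|G(t)|\lesssim m^{C+1}\bar\varepsilon\delta.$$

*The range $t>1$.* Here $\theta=1/\tau<1$. Tilted ratios with parameter at most $1$ are at least $e^{-1}$. So $\Lambda''\ge\sigma^2/e$ on $[0,1]$, where $\sigma^2$ is the common variance. Then (B.4) gives $\sigma^2\theta^2\le2e\bar\varepsilon$.

The centered moment generating functions of $f$ and $g$ are at least $1$. Their Taylor series agree through order $N$, and all higher central moments are bounded by $\sigma^2$. Therefore

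$$|\mathcal L_f(\tau)-\mathcal L_g(\tau)|\le\frac{2\sigma^2}\theta\sum_{i>N}\frac{\theta^i}{i!}\le\frac{4\sigma^2\theta^2}{(N+1)!}\lesssim\bar\varepsilon\delta,$$

because $(N+1)!\ge2^N\ge1/\delta$. ∎

### B.6. Propositions 4.3 and 4.4

*Upper bound.* For all three sets, $u(t)=A(t\bar\varepsilon;f)/(L\bar\varepsilon)$ is concave and nondecreasing, with $0\le u(t)\le t$. Define

$$U(t)=\min\Big\{t,\ \min_j\big[S_j(f)+\tfrac12(t-a_j)^2\big]\Big\}.$$

Then $U\ge u$, and $U$ is nondecreasing in each $S_j(f)$. So (4.2) follows once we show $U\le u+\ell^{-2}$.

Fix $t\in(0,1]$ and a supergradient $s\in[0,1]$ of $u$ at $t$. Then $t-s\in[-1,1]$.

If $t-s\le-1+2/\ell$, then $t+(1-s)\le2/\ell$. Since $u(t)\ge st$,

$$t-u(t)\le t(1-s)\le\ell^{-2}.$$

Otherwise $|t-s-a_j|\le\sqrt2/\ell$ for some $j$, because these intervals cover $[-1+2/\ell,1]$. Bounding $u$ by its tangent at $t$ in (4.1) gives

$$S_j(f)+\tfrac12(t-a_j)^2-u(t)\le\tfrac12(t-s-a_j)^2\le\ell^{-2}.$$

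*Lower bound.* Take $T=\bar\varepsilon$ for Wasserstein, and $T$ as in Proposition 4.3 otherwise. Put $h_1=T/\ell$ and $h_2=\dots=h_{k+1}=\sqrt2\,T/\ell$. These numbers sum to $T$.

For cost vectors we may assume $nT>\ell$, and we round each $h_i$ down to a multiple of $1/n$. This multiplies each $h_i$ by at least $1-\ell/(nT)$.

Let $t_i=h_1+\dots+h_i$ and $t_0=0$. For $x\in\mathbb R^{k+2}$ define

$$H_x(t)=\sum_{i=0}^{k+1}x_i\min(t,t_i),\qquad\|H_x\|=\max_{[0,T]}|H_x|.$$

For each probability vector $\lambda$ we construct a cost $f_\lambda$, affine in $\lambda$ and with mean independent of $\lambda$.

For Wasserstein, let $f_\lambda(z)=H_\lambda(\min_i\|z-Y_i\|)$. Jensen's inequality gives $V(\varepsilon;f_\lambda)\le H_\lambda(\varepsilon)$. Equality is obtained by moving every data point a distance $\varepsilon$, since the points are $2\bar\varepsilon$ apart.

For the other sets, let $u_\lambda=\sum_i\lambda_i\mathbf 1_{\{1,\dots,nt_i\}}$ and

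$$f_\lambda=\frac{1+\mathbb Eu_\lambda-u_\lambda}{1+T}\in[0,1]^n.$$

The worst case removes mass from the lowest costs. This gives

$$A(\varepsilon;f_\lambda)=\frac{H_\lambda(\varepsilon/2)}{1+T}\qquad\text{(total variation)},$$

$$A(\varepsilon;f_\lambda)=\frac{H_\lambda(t)-tH_\lambda(T)}{(1-t)(1+T)},\quad t=\frac\varepsilon{1+\varepsilon}\qquad\text{(budgeted)}.$$

Evaluate these formulas at a maximizer of $|H_{\lambda-\lambda'}|$. For budgeted sets, use $|H_{\lambda-\lambda'}(T)|\le\|H_{\lambda-\lambda'}\|$. We obtain

$$\max_{\varepsilon\le\bar\varepsilon}|V(\varepsilon;f_\lambda)-V(\varepsilon;f_{\lambda'})|\ge\frac{\|H_{\lambda-\lambda'}\|}{1+T}.\tag{B.10}$$

For Wasserstein, the same holds without the denominator.

Apply Borsuk–Ulam to $x\mapsto S(f_{x^+})$ on the sphere $\{\sum_ix_i=0,\ \sum_i|x_i|=2\}$. It gives an $x$ whose positive and negative parts satisfy $\Pi(f_{x^+})=\Pi(f_{x^-})$.

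Let $d_i$ be the slope of $H_x$ on $[t_{i-1},t_i]$, and put $d_0=d_{k+2}=0$. Then

$$x_i=d_i-d_{i+1},\qquad|d_1|\le\frac{\|H_x\|}{h_1},\qquad|d_i|\le\frac{2\|H_x\|}{h_i}.\tag{B.11}$$

Consequently,

$$1=\tfrac12\sum_i|x_i|\le\sum_i|d_i|\le\|H_x\|\Big(\frac1{h_1}+\sum_{i=2}^{k+1}\frac2{h_i}\Big).$$

Without rounding, the bracket equals $\ell^2/T$. So $\|H_x\|\ge T/\ell^2$ for Wasserstein, and $\|H_x\|\ge(1-\ell/(nT))\,T/\ell^2$ otherwise. Now apply (B.10). ∎

### B.7. Proposition 4.6

In each case we give a cost $f$ and a finite-dimensional space of mean-zero directions with the following property. Every subspace of codimension at most $k$ contains a $v$ such that $f+v$ is a cost and

$$V(\varepsilon;f)-V(\varepsilon;f+v)\ge\Delta\qquad\text{for some }\varepsilon\le\bar\varepsilon,\tag{B.12}$$

where $\Delta\gtrsim\bar\varepsilon r_k$.

This suffices. Take a subgradient of each $S_j$ at $f/2$ along that space, and choose $v$ in their common kernel. Put $f_0=f/2$ and $f_1=(f+v)/2+\Delta/4$. Along the segment the mean strictly increases. By convexity and translation invariance, no $S_j$ falls below $S_j(f_0)$. Finally, $V(\varepsilon;f_0)-V(\varepsilon;f_1)\ge\Delta/4$.

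*Total variation, budgeted and Wasserstein sets.* Use Appendix B.6, with $nT\ge2\ell$ in the first two cases. Let $\lambda$ be uniform and $f=f_\lambda$. Take the directions $f_{\lambda+x}-f_\lambda$ with $\sum_ix_i=0$, which form a space of dimension $k+1$.

Scale a nonzero element of the subspace so that $\max_i|x_i|=1/(k+2)$. Then $\lambda\pm x$ are probability vectors. Since $h_i\ge T/(2\ell)$, (B.11) gives

$$\|H_x\|\ge\frac T{8\ell(k+2)}.$$

Because $V(\varepsilon;f_\lambda)$ is affine in $\lambda$, (B.10) gives (B.12) for one of $\pm x$.

*Modified $\chi^2$.* Use the vector $f$ of Appendix B.2 with $m=2k+2$. A subspace of $\mathcal V$ of codimension at most $k$ has dimension at least $m/2$. So its orthogonal projector in $\mathbb R^m$ has a diagonal entry of at least $1/2$. The subspace therefore contains a Euclidean unit vector $v$ with some $v_j\ge1/\sqrt2$.

The function $G(\eta)=\sum_iv_i(s_i-\eta)_+$ satisfies

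$$G(s_j-h/2)-2G(s_j)+G(s_j+h/2)=v_jh/2.$$

Hence $|G(\eta)|\ge h/12$ at one of these three points, all of which lie in $[0,1/2]$. Choose $t=\pm h/12$ with $tG(\eta)<0$. The inequality $(x+y)_+^2\le x_+^2+2x_+y+y^2$ gives

$$P_\eta(f)-P_\eta(f+tv)\ge w\big(-2tG(\eta)-t^2\big)\ge wh^2/144.$$

By (B.5), the direction $tv$ satisfies (B.12) with $\Delta\gtrsim\bar\varepsilon k^{-3}$.

*KL.* Use the vector $f$ of Appendix B.4 with $m=k+2$. Since $l_i\gtrsim\delta/\sqrt m$, we may decrease $\kappa$ by a power of $m$ so that $\kappa\le\min_il_i$. Choose $v$ in the subspace with $\|v\|_\infty=\kappa/2$. Then $|v_i|\le u_i/2$.

Apply Lemma B.2 to $\nu=\sum_iv_i\delta_{u_i}$. After changing the sign of $v$ if necessary, there is $\theta>0$ with

$$-\sum_iv_ie^{-\theta u_i}\ge\kappa\sum_i\frac{|v_i|}{u_i}.$$

Taylor's theorem and $\frac\theta2e^{-\theta u/2}\le1/u$ give

$$\frac{M(f)-M(f+v)}\theta\ge w\Big(\kappa\sum_i\frac{|v_i|}{u_i}-\sum_i\frac{v_i^2}{u_i}\Big)\ge\frac{w\kappa^2}4.$$

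By (B.9), this is (B.12) with $\Delta\ge(k+1)^{-C}\,\bar\varepsilon\,e^{-2\pi\sqrt k}$. ∎
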